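\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}{\mathrm{av}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{Tr}

\title{A Short Proof of Poisson Statistics in the Non-Homogeneous\\ Hierarchical Anderson Model, with a Corrected Regularity Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the hierarchical Anderson model with independent potential values whose densities are bounded but may vary from site to site. Littin stated conditions under which the rescaled eigenvalues converge to a Poisson process with the density of states as intensity. Under his hypothesis on the disorder and a weaker hypothesis on the Laplacian, we give a short proof that the eigenvalue process is asymptotically Poisson, with its own mean as intensity. The proof uses Weyl's inequality, interlacing and an elementary inequality for products. The identification of the intensity with the density of states is false under the printed hypotheses. We give a counterexample and replace the regularity condition by a necessary and sufficient one. We also prove the printed statement when the bounds on the densities are uniformly bounded and the normalized densities are equicontinuous. For an i.i.d.\ potential with bounded density, the same argument gives Poisson statistics at almost every energy for arbitrary non-negative summable hopping weights.
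\end{abstract}

\section{Introduction}

An Anderson model is a random operator
\begin{equation}
H=H_0+V,
\end{equation}
with $H_0$ deterministic and $V$ diagonal with independent entries. For the lattice Laplacian in the localized regime, Minami \cite{Mi} proved that the eigenvalues near a fixed energy, magnified by the volume, converge to a Poisson process. His method splits the volume into independent blocks and shows that a block rarely contributes two eigenvalues. In the hierarchical model \cite{Mo},
\begin{equation}
H_0=\sum_{r\ge1}p_rE_r
\end{equation}
is a mixture of averages over nested blocks, so the splitting is built into the operator.

Kritchevski \cite{Kr} proved Poisson statistics for i.i.d.\ potentials in spectral dimension $d<1$, and Littin \cite{Li} adapted the argument to potentials that are not identically distributed. Both proofs compare resolvents, use Minami's determinant estimate, and verify the hypotheses of the limit theorem of Grigelionis \cite{Gr}. For i.i.d.\ potentials, von Soosten and Warzel \cite{SW} reached larger $d$ by renormalization and fractional moments. They assume a non-concentration property, which they verify for $d<2$ and, for special distributions, beyond.

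Here we compare eigenvalues directly. Removing the upper levels of the hierarchy lowers each eigenvalue by at most the total weight removed. The Wegner estimate then controls the effect on the point process, and one inequality for products gives the Poisson law. The complete proof of the main result, Theorem~\ref{main}, consists of Lemma~\ref{count} and Section~\ref{short}. It needs no determinant estimate, no localization bound and no limit theorem for triangular arrays.

The main theorem of \cite{Li}, Theorem IV.1 there, cannot be proved exactly as printed, because it is false (Theorem~\ref{counter}). Its proof ends by exchanging two limits in order to identify the intensity. We keep its other hypotheses and show that its conclusion holds \emph{if and only if} the limit needed in that last step holds. Theorem~\ref{equi} gives conditions on the densities under which the printed statement is correct.

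The ingredients are known. Lemma~\ref{count} contains the estimates of Wegner \cite{We} and Minami, the latter proved by the interlacing argument of Combes, Germinet and Klein \cite{CGK}. The operator inequality behind our comparison is the bracketing that Kuttruf and M\"uller \cite{KM} used for Lifshits tails. The product estimate is the classical law of rare events, and a remainder bound of the same form appears in \cite{FZ}. What we add is the use of bracketing at the scale of the level spacing, and the results on the intensity.

Section~\ref{model} describes the model and proves the counting estimates. Section~\ref{dos} introduces the density of states and gives a short proof of self-averaging. Section~\ref{poisson} contains the Poisson theorem. Section~\ref{examples} treats power-law disorder, the counterexample and the i.i.d.\ model.

\section{Model Description}\label{model}

Fix $n\ge2$ and let $\X=\{0,1,2,\dots\}$. The \emph{balls of radius $r$} are the sets $\{jn^r,\dots,(j+1)n^r-1\}$, $j\ge0$. We write $B(x,r)$ for the one containing $x$, and $B_k=B(0,k)$. Let $E_r$ be the orthogonal projection of $\ell^2(\X)$ that averages over each ball of radius $r$. Given $p_r\ge0$ with $\sum_{r\ge1}p_r=1$, put
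\[
\lambda_k=\sum_{s=1}^kp_s,\qquad \Delta_k=\sum_{s=1}^kp_sE_s,\qquad H_k=\Delta_k+V,\qquad H=\sum_{s\ge1}p_sE_s+V .
\]
The model has \emph{spectral dimension} $d$ if $1-\lambda_k=n^{-2k/d+o(k)}$. The operator $H_r$ is the direct sum of its restrictions to the balls of radius $r$, and
\begin{equation}\label{bracket}
0\le H_k-H_r\le H-H_r\le 1-\lambda_r\qquad(r\le k).
\end{equation}

Throughout, the variables $V_x$ are independent and have densities $\rho_x$ with
\begin{equation}\label{bound}
\rho_x(v)\le a_x<\infty\qquad(v\in\R).
\end{equation}
The assumption in \cite{Li} is that $\int\rho_x(v)\,t\,((v-s)^2+t^2)^{-1}dv\le a_x$ for $t>0$ and real $s$. (The range is misprinted there as $s>0$; the proofs use all real $s$.) This is equivalent to $\pi\|\rho_x\|_\infty\le a_x$, so it implies \eqref{bound}. Set $A_k=\sum_{x\in B_k}a_x$.

\begin{defi}
Given integers $0\le r_k\le k$, let $B_{k,j}$ be the balls of radius $r_k$ in $B_k$, and let $A_{k,j}=\sum_{x\in B_{k,j}}a_x$. \emph{Hypothesis (H)} is that
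\[
S_k:=\sum_j(A_{k,j}/A_k)^2\longrightarrow0 .
\]
\end{defi}

We have $\max_j(A_{k,j}/A_k)^2\le S_k\le\max_jA_{k,j}/A_k$, so this is equivalent to the pair of conditions called (H) in \cite{Li}. It forces $A_k\to\infty$, because $S_k\ge a_0^2/A_k^2$.

Let $e_1\le\dots\le e_{|B_k|}$ be the eigenvalues of $H_k$ on $\ell^2(B_k)$. The rescaled process at the energy $e\in\R$ is
\[
\xi_k=\sum_i\delta_{A_k(e_i-e)} .
\]
We write $\xi(f)=\int f\,d\xi$. Convergence in distribution to the Poisson process of intensity $c\ge0$ is equivalent to
\begin{equation}\label{laplace}
\E\exp(-\xi_k(f))\longrightarrow\exp\Big(-c\int\big(1-\exp(-f(t))\big)\,dt\Big)
\end{equation}
for all $0\le f\in C_c(\R)$ \cite[Chapter 16]{Ka}. Whenever we prove \eqref{laplace}, we obtain it for all $0\le f\in L^1(\R)$. Taking simple functions then gives the joint limit law of the counts in bounded Borel sets, which is the form of convergence used in \cite{Kr}.

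\subsection{Counting estimates}

Let $\Lambda\subset\X$ be finite and let $M=M_0+V$ on $\ell^2(\Lambda)$, with $M_0$ deterministic, real and symmetric. Let $N(I)$ count the eigenvalues of $M$ in $I$, and put $a(\Lambda)=\sum_{x\in\Lambda}a_x$. For $x\in\Lambda$, let $M^x$ be $M$ with row and column $x$ deleted, and let $b$ be the deleted column without its diagonal entry. Define
\begin{equation}\label{w}
w_x(u)=u-M_0(x,x)+\langle b,(M^x-u)^{-1}b\rangle .
\end{equation}

\begin{lemma}\label{count}
The measure $\E N$ has density $\sum_x\E\rho_x(w_x(u))\le a(\Lambda)$. For every bounded interval $I$,
\[
\E\big[N(I)(N(I)-1)\big]\le\big(a(\Lambda)|I|\big)^2 .
\]
\end{lemma}

\begin{proof}
Let $\nu_x$ be the spectral measure of $M$ at $\delta_x$, so that $N=\sum_x\nu_x$. The Schur complement formula gives $\langle\delta_x,(M-u)^{-1}\delta_x\rangle=1/(V_x-w_x(u))$. The rational function $w_x$ does not depend on $V_x$, and $w_x'\ge1$ away from its poles. Comparing residues shows that $\nu_x$ consists of a mass $1/w_x'(u)$ at each solution of $w_x(u)=V_x$. Average over $V_x$ alone, substituting $v=w_x(u)$ on each of the intervals into which the poles divide $\R$. For Borel $I$ this gives
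\begin{equation}\label{average}
\E\big[\nu_x(I)\mid V_y,\ y\ne x\big]=\int_I\rho_x(w_x(u))\,du\le a_x|I| .
\end{equation}
Summing over $x$ proves the first claim.

If $I$ is an interval, Cauchy interlacing shows that the number $N^x(I)$ of eigenvalues of $M^x$ in $I$ is at least $N(I)-1$. Hence $N(I)(N(I)-1)\le\sum_x\nu_x(I)N^x(I)$. Since $N^x(I)$ does not depend on $V_x$, we may apply \eqref{average} and then the first claim for $M^x$. The $x$-th term has mean at most $a_x|I|\cdot a(\Lambda)|I|$.
\end{proof}

\section{Weak Convergence of the Spectral Measure}\label{dos}

\subsection{Preliminaries}

As in \cite{Li}, put
\[
\mu_k(f)=A_k^{-1}\tr[\one_{B_k}f(H)],\qquad\mu_k^{\av}=\E\mu_k .
\]
If $\mu_k^{\av}$ converges vaguely to a measure with a density, we call that density $\eta$ the \emph{density of states}. For general potentials the existence of the limit is an assumption.

In finite volume, Lemma~\ref{count} for $H_k$ on $\ell^2(B_k)$ gives
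\begin{equation}\label{etak}
\E\xi_k(f)=\int f(t)\,\eta_k(e+t/A_k)\,dt,\qquad
\eta_k(u):=\frac1{A_k}\sum_{x\in B_k}\E\rho_x(w_x(u))\in[0,1].
\end{equation}
To compare the two, write $f\in C_c^\infty(\R)$ as a Fourier integral and use Duhamel's bound $\|\exp(isH)-\exp(isH_r)\|\le|s|(1-\lambda_r)$. We obtain
\begin{equation}\label{duhamel}
\big|\mu_k(f)-A_k^{-1}\tr[\one_{B_k}f(H_r)]\big|\le C_f\,\frac{|B_k|}{A_k}(1-\lambda_r).
\end{equation}
Take $r=k$. If $|B_k|(1-\lambda_k)/A_k\to0$, then $\mu_k^{\av}$ and $\eta_k(u)\,du$ have the same vague limit points, and each of these has a density bounded by $1$.

\subsection{Self-averaging}

The next theorem corresponds to Theorems III.2 and III.3 of \cite{Li}. The Poisson theorem does not depend on it.

\begin{theorem}\label{lln}
Assume (H) and $|B_k|(1-\lambda_{r_k})/A_k\to0$. For $f\in C_c(\R)$, the difference $\mu_k(f)-\mu_k^{\av}(f)$ tends to $0$ in $L^2$, and almost surely if $\sum_kS_k<\infty$. If $|B_k|/A_k$ is bounded, the same holds for all continuous $f$ vanishing at infinity.
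\end{theorem}

\begin{proof}
Let $f$ be real, smooth and supported in a bounded interval $I$. By \eqref{duhamel} we may replace $\mu_k(f)$ by $A_k^{-1}\sum_jY_j$, where the variables $Y_j=\tr[\one_{B_{k,j}}f(H_{r_k})]$ are independent. We have $|Y_j|\le\|f\|_\infty N_j$, where $N_j$ counts the eigenvalues of the $j$-th block in $I$.

Split $Y_j=Y_j\one_{N_j\le1}+Y_j\one_{N_j\ge2}$ and apply Lemma~\ref{count}. The first parts are uniformly bounded and have total variance $O(A_k)$. Their centered sum, divided by $A_k$, therefore has fourth moment $O(A_k^{-2})=O(S_k)$. The second parts have total variance $O(\sum_j\E[N_j(N_j-1)])=O(A_k^2S_k)$. Both kinds of convergence follow, the second by the Borel--Cantelli lemma.

A general $f\in C_c$ has smooth approximations with $|f-f_\varepsilon|\le\varepsilon h$ for a fixed $0\le h\in C_c^\infty$. By the smooth case, $\mu_k(h)$ is bounded in $L^2$, respectively almost surely, so the result extends to $f$. The last assertion follows by uniform approximation, since $\mu_k(\R)=|B_k|/A_k$.
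\end{proof}

\section{Poisson Statistics}\label{poisson}

Theorem IV.1 of \cite{Li} assumes (H),
\begin{equation}\label{Llap}
A_k|B_k|(1-\lambda_{r_k})\longrightarrow0,
\end{equation}
and the regularity condition
\begin{equation}\label{Lreg}
\lim_{\varepsilon\downarrow0}\ \im\int\frac{\eta(v)\,dv}{v-e-i\varepsilon}=\pi\eta(e).
\end{equation}
It asserts that $\xi_k$ converges to the Poisson process of intensity $\eta(e)$. Part (iii) below, with $c=\eta(e)$, is the corrected form of this statement.

\begin{theorem}\label{main}
Assume \eqref{bound}, (H) and
\begin{equation}\label{lap}
A_k(1-\lambda_{r_k})\longrightarrow0 .
\end{equation}
Let $e\in\R$ and $c\ge0$.
\begin{enumerate}
\item[(i)] For $0\le f\in L^1(\R)$ and $g=1-\exp(-f)$,
\[
\E\exp(-\xi_k(f))-\exp(-\E\xi_k(g))\longrightarrow0 .
\]
\item[(ii)] The process $\xi_k$ converges to the Poisson process of intensity $c$ if and only if $\E\xi_k(g)\to c\int g$ for all $g\in L^1(\R)$.
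\item[(iii)] Under \eqref{Llap}, this happens if and only if
\begin{equation}\label{R}
\lim_{k\to\infty}\ \im\int\frac{\mu_k^{\av}(dv)}{v-e-z/A_k}=\pi c\qquad\text{for all }z\in\C^+ .
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{main}}\label{short}

Fix $k$ and $r=r_k$. Let $t_i=A_k(e_i-e)$ be the ordered points of $\xi_k$. Define $\tilde t_i$ and $\tilde\xi$ in the same way from $H_r$ on $\ell^2(B_k)$. The spectral shift function of this pair, after rescaling, is
\[
D(t)=\#\{i:\tilde t_i\le t\}-\#\{i:t_i\le t\}.
\]

\begin{prop}\label{key}
For any choice of $0\le r\le k$ we have $D\ge0$ and $\E D(t)\le A_k(1-\lambda_r)$. If $0\le f\in C^1(\R)$ is supported in a bounded interval $J$, and $g=1-\exp(-f)$, then
\begin{equation}\label{keybound}
\big|\E\exp(-\xi_k(f))-\exp(-\E\xi_k(g))\big|\le2\int|f'(t)|\,\E D(t)\,dt+\tfrac12|J|^2S_k .
\end{equation}
\end{prop}

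\begin{proof}
Put $\varepsilon=A_k(1-\lambda_r)$. Weyl's inequality and \eqref{bracket} give $\tilde t_i\le t_i\le\tilde t_i+\varepsilon$. Hence
\[
0\le D(t)=\#\{i:\tilde t_i\le t<t_i\}\le\tilde\xi\big((t-\varepsilon,t]\big),
\]
and $\E D(t)\le\varepsilon$ by Lemma~\ref{count}. For $h\in C^1$,
\[
\xi_k(h)-\tilde\xi(h)=\sum_i\int_{\tilde t_i}^{t_i}h'(t)\,dt=\int h'(t)D(t)\,dt .
\]
Apply this to $f$ and to $g$, noting that $|g'|\le|f'|$ and that $\exp(-y)$ is $1$-Lipschitz for $y\ge0$. Replacing $\xi_k$ by $\tilde\xi$ then changes each of the two terms on the left of \eqref{keybound} by at most $\int|f'|\,\E D$.

Now $\tilde\xi=\sum_j\tilde\xi_j$ is a sum of independent processes, one for each block $B_{k,j}$. Put $m_j=\E\tilde\xi_j(g)$ and $\beta_j=|J|A_{k,j}/A_k$. For numbers $g_1,\dots,g_N\in[0,1]$, Bonferroni's inequalities give
\[
0\le\prod_i(1-g_i)-1+\sum_ig_i\le\tfrac12N(N-1).
\]
Take for the $g_i$ the values of $g$ at the points of $\tilde\xi_j$ in $J$, so that the product is $\exp(-\tilde\xi_j(f))$. By Lemma~\ref{count},
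\[
1-m_j\le\E\exp(-\tilde\xi_j(f))\le1-m_j+\tfrac12\beta_j^2 .
\]
The number $\exp(-m_j)$ satisfies the same two inequalities, because $0\le m_j\le\beta_j$. Both numbers lie in $[0,1]$, so their products over $j$ differ by at most $\frac12\sum_j\beta_j^2=\frac12|J|^2S_k$. These products are $\E\exp(-\tilde\xi(f))$ and $\exp(-\E\tilde\xi(g))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $f\in C_c^1$, part (i) follows from Proposition~\ref{key}, (H) and \eqref{lap}. By \eqref{etak}, $\E\xi_k$ has density at most $1$. Both terms in (i) are therefore $1$-Lipschitz in $f$ for the $L^1$ norm, and (i) extends to all $0\le f\in L^1$.

The same density bound shows that $\E\xi_k(g)\to c\int g$ holds on all of $L^1$ as soon as it holds on a set with dense span. The functions $1-\exp(-f)$ with $0\le f\in C_c$ form such a set. Hence (i) and \eqref{laplace} give (ii).

The kernels $P_z(t)=\im(t-z)^{-1}$, $z\in\C^+$, also have dense span, since a bounded function with zero Poisson integral vanishes. We have $\int P_z=\pi$ and
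\begin{equation}\label{kernel}
\E\xi_k(P_z)=A_k^{-1}\,\E\im\tr\big[\one_{B_k}(H_k-e-z/A_k)^{-1}\big].
\end{equation}
The expression in \eqref{R} is the right side of \eqref{kernel} with $H$ in place of $H_k$. By the resolvent identity the two differ by at most $A_k|B_k|(1-\lambda_k)/(\im z)^2$, which tends to $0$ under \eqref{Llap}. This proves (iii).
\end{proof}

We add three comments on the hypotheses.
\begin{itemize}
\item Condition \eqref{lap} is weaker than \eqref{Llap} by the factor $|B_k|$. For constant $a_x$, it can be met together with (H) whenever $d<2$, while \eqref{Llap} fails for $d>1$.
\item Condition \eqref{Lreg} lets $k\to\infty$ first and $\varepsilon\to0$ afterwards, whereas \eqref{R} takes the two limits together. The last step of the proof in \cite{Li}, display (IV.26), passes from the first kind of limit to the second. This inference is not valid in general.
\item For an i.i.d.\ potential and constant $a_x$, the measure $\mu_k^{\av}$ does not depend on $k$. Then \eqref{R} with $c=\eta(e)$ follows from the regularity condition (3.12) of \cite{Kr} and holds at almost every $e$. So Theorem~\ref{main} contains \cite[Theorem 3.7]{Kr}.
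\end{itemize}

\subsection{When the intensity is the density of states}

\begin{theorem}\label{equi}
Assume (H), and assume either \eqref{Llap}, or \eqref{lap} and $d<2$. Suppose that $\sup_xa_x<\infty$ and that the functions $\rho_x/a_x$ are equicontinuous on compact sets. If $\mu_k^{\av}$ converges vaguely, then the limit has a continuous density $\eta$. For every $e\in\R$, the process $\xi_k$ then converges to the Poisson process of intensity $\eta(e)$.
\end{theorem}

Condition \eqref{Lreg} merely selects the value of this continuous version. Thus \cite[Theorem IV.1]{Li} holds as printed for such densities. The proof controls a solution of the eigenvalue equation one level at a time, an idea taken from the localization arguments of \cite{Mo,Kr0}.

\begin{proof}
We first check that
\begin{equation}\label{sum}
\sum_s(n^sp_s)^{1/2}<\infty .
\end{equation}
This is clear if $d<2$. Under \eqref{Llap}, group the indices $s$ according to $2^m\le A_s<2^{m+1}$, and let $k$ be the largest index in a non-empty group. For large $m$, (H) gives $A_{r_k}<A_k/2<2^m$. Every $s$ in the group then exceeds $r_k$, so $n^sp_s\le n^s(1-\lambda_{r_k})\le n^{s-k}2^{-m}$. Summing gives \eqref{sum}.

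By \eqref{sum}, $n^k(1-\lambda_k)\to0$. Hence, by \eqref{duhamel}, $\eta_k$ has the same vague limit as $\mu_k^{\av}$. It suffices to prove that the $\eta_k$ are equicontinuous on compact sets. They then converge locally uniformly by the Arzel\`a--Ascoli theorem, and \eqref{etak} and Theorem~\ref{main}(ii) finish the proof.

Fix $x\in B_k$ and $u\in\R$. Let $R_s$ be the inverse of the compression of $H_s-u$ to $B(x,s)\setminus\{x\}$, extended by zero. By Lemma~\ref{count}, it exists almost surely and $\P(\|R_s\|>T)\le Cn^s/T$. Thus $\E\|R_s\|^{1/2}\le Cn^{s/2}$. Here and below $C$ does not depend on $x,s,k,u$.

Let $\psi_s=\psi_s(u)$ be the vector supported in $B(x,s)$ such that $\psi_s(x)=1$ and $(H_s-u)\psi_s$ vanishes off $x$. Then $\psi_0=\delta_x$ and $\psi_s=\psi_{s-1}-p_sR_sE_s\psi_{s-1}$. Since $\log(1+y)\le\sqrt y$, we get
\[
0\le\log\|\psi_k\|\le\sum_{s\le k}\big(p_s\|R_s\|\big)^{1/2}.
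\]
By \eqref{sum} and Markov's inequality,
\begin{equation}\label{tight}
\P(\|\psi_k(u)\|>T)\le C/\log T\qquad(T>1).
\end{equation}
In the notation of \eqref{w}, with $M=H_k$ on $\ell^2(B_k)$, we have $\psi_k(u)=\delta_x-(M^x-u)^{-1}b$. Therefore
\begin{equation}\label{wpsi}
w_x(u)=u-\langle\delta_x,\Delta_k\psi_k(u)\rangle,\qquad
w_x(u)-w_x(u')=(u-u')\langle\psi_k(u),\psi_k(u')\rangle .
\end{equation}
Let $|u|,|u'|\le L$. Outside an event of probability $2C/\log T$, the numbers $w_x(u)$ and $w_x(u')$ lie in $[-L-T,L+T]$ and differ by at most $T^2|u-u'|$. The functions $\rho_x/a_x$ take values in $[0,1]$ and are equicontinuous on that interval. Choosing $T$ large and then $|u-u'|$ small shows that the functions $u\mapsto\E\rho_x(w_x(u))/a_x$ are equicontinuous on $[-L,L]$, uniformly in $x$ and $k$. Each $\eta_k$ is a convex combination of them.
\end{proof}

\section{Applications and a Counterexample}\label{examples}

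The first application concerns power-law disorder, as in \cite[Section V]{Li}, where the stated range is $d<2/(2+\gamma)$.

\begin{theorem}\label{power}
Let $V_x=(1+x)^{-\gamma}W_x$ with $-1<\gamma\le0$, where the $W_x$ are i.i.d.\ with a continuous density $\rho\le a$. Take $a_x=a(1+x)^\gamma$ and suppose $d<2$. Then $\eta$ exists and is continuous, and for every $e$ the process $\xi_k$ converges to the Poisson process of intensity $\eta(e)$. If $\gamma<0$, then $\eta\equiv\rho(0)/a$.
\end{theorem}

The next result shows that the printed theorem needs an additional hypothesis.

\begin{theorem}\label{counter}
There is a model with $n=2$, $d=\frac12$ and Cauchy densities that satisfies all the hypotheses of \cite[Theorem IV.1]{Li} at $e=0$, but for which $\xi_k$ does not converge to the Poisson process of intensity $\eta(0)$. In this model $\eta$ is a smooth, strictly positive probability density.
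\end{theorem}

Finally, Proposition~\ref{key} gives more when the spectral shift is averaged over the energy.

\begin{theorem}\label{iid}
Let the $V_x$ be i.i.d.\ with a density bounded by $a$, and take $a_x=a$. For any weights $p_r\ge0$ with sum $1$, and for Lebesgue almost every $e$, the process $\xi_k$ converges to the Poisson process of intensity $\eta(e)$.
\end{theorem}

This requires neither a bound on $d$ nor the non-concentration assumption of \cite{SW}. It does not contain Theorem 2.4 of \cite{SW}, which under that assumption covers every Lebesgue point, allows signed weights, and uses the compression of $H$ to $B_k$.

\subsection{Proof of Theorem \ref{power}}

Take $r_k=\lfloor\theta k\rfloor$ with $d/2<\theta<1$. The first block has the largest weight, so
\[
S_k\le A_{r_k}/A_k=O\big(n^{-(1-\theta)(1+\gamma)k}\big),\qquad A_k(1-\lambda_{r_k})\le n^{(1-2\theta/d)k+o(k)} .
\]
Both tend to $0$. The functions $\rho_x(v)/a_x=\rho((1+x)^\gamma v)/a$ are equicontinuous on compact sets. By Theorem~\ref{equi}, it remains to show that $\mu_k^{\av}$ converges.

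For $\gamma=0$ this measure does not depend on $k$, by symmetry. For $\gamma<0$, the functions $\rho_x/a_x$ tend locally uniformly to $\rho(0)/a$ as $x\to\infty$. For fixed $u$, the variables $w_x(u)$ are tight uniformly in $x$ and $k$, by \eqref{tight} and \eqref{wpsi}. Since $A_k\to\infty$, \eqref{etak} gives $\eta_k(u)\to\rho(0)/a$. The same limit for $\mu_k^{\av}$ follows from \eqref{duhamel}. \qed

\subsection{Proof of Theorem \ref{counter}}

We place very narrow densities on a sparse set of sites. They do not affect $\eta$, but they contribute to $\xi_k$.

Take $n=2$ and $p_r=15\cdot16^{-r}$, so that $1-\lambda_r=16^{-r}$ and $d=\frac12$. Let
\[
\rho_x(v)=\frac1\pi\,\frac{a_x}{1+a_x^2v^2},\qquad
a_{2l}=a_{2l+1}=\begin{cases}m,&l=m^2\text{ for an integer }m\ge1,\\ 1/2,&\text{otherwise.}\end{cases}
\]
These densities are continuous and positive, and $\pi\|\rho_x\|_\infty=a_x$. Also $\sum_{x<N}a_x=N+O(\sqrt N)$, so $A_k\sim2^k$. With $r_k=\lfloor3k/4\rfloor$ we obtain $S_k=O(2^{-k/4})$ and $A_k|B_k|(1-\lambda_{r_k})=O(2^{-k})$. Thus (H) and \eqref{Llap} hold.

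Let $\Gamma$ be the diagonal matrix with entries $1/a_x$. On $\ell^2(B_k)$ we have Lloyd's formula \cite{Ll},
\begin{equation}\label{lloyd}
\E(H_k-z)^{-1}=(\Delta_k-i\Gamma-z)^{-1}\qquad(z\in\C^+).
\end{equation}
Indeed, the resolvent is bounded and holomorphic in each $V_x$ on the closed lower half-plane, so integration against $\rho_x$ evaluates it at $V_x=-i/a_x$.

\emph{The density of states.} On $\ell^2(B_k)$ the matrix $\Gamma-2$ has rank $O(2^{k/2})$. For fixed $z$, replacing $\Gamma$ by $2$ therefore changes the trace of \eqref{lloyd} by $O(2^{k/2})$. The matrix $\Delta_k$ has the eigenvalue $\lambda_r$ with multiplicity $2^{k-r-1}$ for $0\le r<k$, and $\lambda_k$ once. Hence the Stieltjes transform of $\eta_k$ tends to $\sum_{r\ge0}2^{-r-1}(\lambda_r-2i-z)^{-1}$. By \eqref{duhamel}, $\mu_k^{\av}$ converges, with limiting density
\[
\eta(v)=\frac1\pi\sum_{r\ge0}2^{-r-1}\frac{2}{(v-\lambda_r)^2+4}.
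\]
By Theorem~\ref{lln}, this is also the almost sure limit of $\mu_k$. It is a smooth positive probability density, so \eqref{Lreg} holds. Note that $\pi\eta(0)<\frac12$.

\emph{The local intensity.} Each vector $\delta_{2l}-\delta_{2l+1}$ is annihilated by $\Delta_k$ and is an eigenvector of $\Gamma$. The imaginary part of the matrix \eqref{lloyd} is non-negative, so we may bound its trace from below by keeping only these orthogonal directions. By \eqref{kernel} with $e=0$ and $z=i$,
\[
\E\xi_k(P_i)\ge\frac1{A_k}\sum_{2l\in B_k}\frac1{a_{2l}^{-1}+A_k^{-1}}
\ge\frac12\Big(1+\max_{x\in B_k}\frac{a_x}{A_k}\Big)^{-1}\longrightarrow\frac12 .
\]
By Theorem~\ref{main}(ii), convergence to the Poisson process of intensity $\eta(0)$ would force $\E\xi_k(P_i)\to\pi\eta(0)<\frac12$. \qed

\subsection{Proof of Theorem \ref{iid}}

Here $A_k=an^k$, and $\mu_k^{\av}$ does not depend on $k$. By \eqref{duhamel} it has a density $\eta$, the vague limit of the $\eta_k$. Let $F_k$ and $F$ be the distribution functions of $\eta_k$ and $\eta$. All these densities have mass $1/a$, so $F_k\to F$ pointwise.

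On $\ell^2(B_k)$, the operator $H_{k-1}$ is a direct sum of $n$ identically distributed blocks, and $H_k-H_{k-1}=p_kE_k$ is non-negative with trace $p_k$. Hence $F_{k-1}\ge F_k$ and $A_k\int(F_{k-1}-F_k)=p_k$. The functions $\Phi_k=A_k(F_k-F)$ are therefore non-negative, and
\[
\sum_{k\ge0}\int\Phi_k=\sum_{k\ge0}\sum_{s>k}n^{k-s}p_s\le1 .
\]
Integrating over $e$ and summing over $k$ shows that, for almost every $e$,
\begin{equation}\label{ae}
\lim_{k\to\infty}\int_{-L}^L\Phi_{k-m}(e+t/A_k)\,dt=0\qquad\text{for all integers }m,L\ge0 .
\end{equation}
Fix such an $e$ that is also a Lebesgue point of $\eta$.

Let $f$, $g$ and $J$ be as in Proposition~\ref{key}, and apply that proposition with $r=k-m$. Then $S_k=n^{-m}$ and
\[
\E D(t)=A_k(F_{k-m}-F_k)(e+t/A_k)\le n^m\Phi_{k-m}(e+t/A_k).
\]
By \eqref{ae}, the left side of \eqref{keybound} has upper limit at most $\frac12|J|^2n^{-m}$. As $m$ is arbitrary, it tends to $0$. Finally, \eqref{etak} and an integration by parts give
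\[
\E\xi_k(g)=\int g(t)\,\eta(e+t/A_k)\,dt-\int g'(t)\,\Phi_k(e+t/A_k)\,dt\longrightarrow\eta(e)\int g .
\]
This proves \eqref{laplace} with $c=\eta(e)$ for $0\le f\in C_c^1$. It extends to $0\le f\in L^1$ as in the proof of Theorem~\ref{main}. \qed

\end{document}
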